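# The Price of Universal Applicability: A Square-Root Barrier for Covariate Adjustment in Randomized Clinical Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate-adjusted analysis is universally applicable if one estimator, with one limiting distribution and one standard error, serves under every randomization scheme. For schemes built on a fixed number of known strata, this property can be combined with guaranteed efficiency gain. We show that for general schemes it imposes a limit on the size of the working model.

We consider two-arm trials with $n$ patients, equal allocation, and sub-Gaussian schemes that may use a continuous covariate. Validity is required uniformly over conditional means within distance $\delta\to0$ of a working model of dimension $d\le n/\log^2n$.

- For logistic regression on bounded orthonormal covariates, both properties are attainable if $d=o(\sqrt n)$. If $\delta d/\sqrt n\to\infty$, then at typical Gaussian coefficients no universally applicable estimator is more precise than the unadjusted estimator under simple randomization.
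- For normal linear models on such covariates with $\delta^2d/\sqrt n\to\infty$, no test that is valid under all schemes near simple randomization has more average power than the unadjusted $t$-test. This holds even if the trial was simply randomized and the model is exact.
- For binary responses and a covariate with $d$ equally likely levels, both properties are attainable if and only if $\delta d=o(\sqrt n)$. Necessity holds already for stratified block randomization with undisclosed strata.

**Keywords**: Augmentation; Covariate-adaptive randomization; Efficiency bound; High-dimensional covariates; Model-assisted; Universal applicability

## 1. Introduction

Baseline covariates enter a clinical trial twice: in covariate-adaptive randomization (CAR) and in the analysis. Ye et al. (2023) proposed that an adjusted analysis should have *guaranteed efficiency gain* over the unadjusted one and should be *universally applicable* across randomization schemes. The second property frees the analyst from working out the joint distribution of the assignments. Bannick et al. (2023) obtained both properties for augmented inverse propensity weighted (AIPW) estimators with machine learning working models. Their joint calibration relies on the scheme using a fixed number of strata that the analyst knows.

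Other work allows large working models when the structure of the design is known. Classical least squares adjustment has a bias that can matter once the dimension $d$ exceeds $\sqrt n$ (Lei and Ding, 2021). This restriction has been removed for particular designs. Consistency of the fitted model suffices under simple randomization (Chernozhukov et al., 2018; Su et al., 2023), and cross-fitting can be adapted to stratified and paired experiments (Lu et al., 2025). Gu et al. (2025) reach $d=o(n)$ under CAR with finitely many known strata. These results suggest that $\sqrt n$ limits certain estimators and not the problem itself.

Modern schemes, however, use continuous covariates, and some can increase the imbalance of functions they were not built to balance (Zhao and Hu, 2026). It is therefore natural to ask whether some analysis has both properties when it is told only that each patient had probability one half of receiving each treatment and that the assignments are not strongly dependent.

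We show that the $\sqrt n$ limit then applies to all procedures. Let the true conditional means lie within $\delta\to0$ of the working model.

- Theorem 1 treats smooth working models for binary responses. When $\delta d\gg\sqrt n$, a universally applicable estimator does no better, at typical parameter values, than an adjustment fixed before the trial.
- Theorem 2 treats normal linear models with $\delta^2d\gg\sqrt n$. It requires only control of the type I error, and it shows that all of the gain in average power is lost under simple randomization itself.
- Theorem 3 gives the exact condition $\delta d=o(\sqrt n)$ for a covariate with many equally likely levels, such as study site. Its lower bound uses only stratified block randomization.
- Theorem 4 gives a converse for binary responses: both properties are attainable for any working model of Vapnik–Chervonenkis dimension $o(\sqrt n)$.

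The closest lower bounds we know concern an unknown propensity score (Robins and Ritov, 1997; Robins et al., 2009; Balakrishnan et al., 2023), and we borrow their device of random perturbations on small cells. Here the propensity score is known and constant, and only the dependence among assignments is unknown. Cytrynbaum (2026) bounds what the choice of design can achieve, which is a different question.

## 2. Setup, Estimators, and Assumptions

The two arms are labeled $a=1$ and $a=-1$. The vectors $(X_i,y_{1,i},y_{-1,i})$, $i=1,\dots,n$, of covariates and potential responses are independent with common law $P$. Write $\mu_a(X)=E(y_a\mid X)$. The target is $\theta=E(y_1-y_{-1})$.

A *scheme* $D$ is a conditional law of $A=(A_1,\dots,A_n)^T$ given $X_1,\dots,X_n$. Given the covariates, $A$ is independent of the potential responses. We observe $X_i$, $A_i$ and $Y_i=y_{A_i,i}$ in order of enrollment.

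All objects may depend on $n$, except constants described as fixed. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2(P_X)$ norm or the operator norm, and $\|\cdot\|_n$ for the empirical $L_2$ norm.

**Assumption 1 (Treatment assignments).** For a fixed $\lambda\ge1$ and all $c\in\mathbb R^n$,
$$E\{\exp(c^TA)\mid X_1,\dots,X_n\}\le\exp(\lambda|c|^2/2).$$

Let $\mathcal D(\lambda)$ be the class of such schemes. Given all covariates, each of them assigns each patient to each arm with probability exactly $1/2$, and the covariance matrix of $A$ is at most $\lambda I$. Simple randomization has $\lambda=1$. Stratified permuted blocks and matched pairs have $\lambda=2$, because they are mixtures of designs made of independent opposite pairs and fair coins. The Gram–Schmidt walk design is another example (Harshaw et al., 2024).

Two subclasses will be used in lower bounds.

- $\mathcal S(\epsilon)$ contains the schemes in $\mathcal D(1+\epsilon)$ that assign patients sequentially, without using later covariates, and keep every conditional allocation probability within $\epsilon$ of $1/2$.
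- $\mathcal B\subset\mathcal D(2)$ contains the stratified block schemes. The strata are the levels of any finite-valued function of $X$. Independently across strata, the assignment is uniform among those that split the stratum as evenly as possible.

**Assumption 2 (Covariates and rates).** The covariate law $P_X$ is atomless on a standard Borel space, $0<\delta\to0$, and $1\le d\le n/\log^2n$.

One continuous component makes $P_X$ atomless. For a working model $\mathcal F$ of $[0,1]$-valued functions, let $\mathcal P(\mathcal F,\delta)$ contain the laws with covariate law $P_X$, binary responses, and $\inf_{f\in\mathcal F}\|\mu_a-f\|\le\delta$ for both arms.

For functions $f=(f_1,f_{-1})$, the AIPW estimator $\hat\theta(f)$ is the sample mean of
$$f_1(X_i)-f_{-1}(X_i)+2A_i\{Y_i-f_{A_i}(X_i)\}=2A_iY_i-A_i(f_1+f_{-1})(X_i),\tag{1}$$
and $\hat V(f)$ is the sample variance of the same terms. The usual efficiency bound is
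$$V_{\rm eff}(P)={\rm Var}\{\mu_1(X)-\mu_{-1}(X)\}+2\sum_aE\,{\rm Var}(y_a\mid X).$$

The benchmark is the variance $V_{\bar Y}(P,D)$ of the linearized difference in sample means, $2n^{-1/2}\sum_iA_i(Y_i-\theta_{A_i})$, where $\theta_a=E(y_a)$. Let $\tilde\mu$ be $\mu_1+\mu_{-1}$ minus its mean. Splitting the sum into uncorrelated parts gives
$$V_{\bar Y}(P,D)=V_{\rm eff}(P)+n^{-1}E\Big\{\sum_iA_i\tilde\mu(X_i)\Big\}^2.\tag{2}$$
For a scheme in $\mathcal B$ whose stratum variable $Z$ has $L$ levels, the last term equals $E\,{\rm Var}(\tilde\mu\mid Z)+O(L/n)$.

A *procedure* $(\hat\theta,\hat V)$ is any pair of statistics. It may use $\mathcal F$, $\delta$ and $P_X$, but not $D$. The following is a uniform version of the two properties studied by Bannick et al. (2023).

**Definition 1.** A procedure is *universally applicable* over classes $\mathcal P$ and $\mathcal D$ if there are uniformly bounded numbers $V_n(P)$, measurable in $P$, with the following properties along every sequence of pairs $(P,D)\in\mathcal P\times\mathcal D$:

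- the bounded Lipschitz distance between the law of $\sqrt n(\hat\theta-\theta)$ and $N\{0,V_n(P)\}$ tends to zero;
- $\hat V-V_n(P)\to0$ in probability.

It also has *guaranteed efficiency gain* if $V_n(P)\le V_{\bar Y}(P,D)+o(1)$ along every such sequence.

## 3. Asymptotic Results

### 3.1 Smooth Working Models

We first consider any working model whose variation is spread over many directions.

**Assumption 3 (Smooth working model).** The class $\mathcal F$ contains functions $f_\beta$, $\beta\in\mathbb R^p$, such that, for a fixed $B$ and all $\beta,b$,
$$\sup_x|f_\beta(x)-f_b(x)|\le B|\beta-b|,\qquad\|f_\beta-f_b\|\le B|\beta-b|/\sqrt d.$$
With probability tending to one, the second bound also holds in $\|\cdot\|_n$, simultaneously for all $\beta,b$.

Draw $\beta\sim N(0,I_p)$, and set $\bar f=E_\beta f_\beta$ and $V_0=4E\{\bar f(1-\bar f)(X)\}$. Let $P_\beta\in\mathcal P(\mathcal F,\delta)$ have conditional mean $g_\beta=\delta/4+(1-\delta/2)f_\beta$ in both arms.

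Up to $o_p(1)$, $V_0$ is the variance under simple randomization of the AIPW estimator that uses the fixed guess $\bar f$. When $\bar f$ is constant, it is the variance of the unadjusted estimator.

**Theorem 1 (No gain from fitting the working model).** *Suppose Assumptions 2 and 3 hold and $\delta d/\sqrt n\to\infty$. Fix $\epsilon>0$. If a procedure is universally applicable over $\mathcal P(\mathcal F,\delta)$ and $\mathcal S(\epsilon)$, then for every $c>0$,*
$${\rm pr}_\beta\{V_n(P_\beta)<V_0-c\}\to0 .$$

Since $V_n(P)$ does not depend on the scheme, the bound applies in particular under simple randomization.

The idea is as follows. A scheme can slightly correlate the assignments of similar patients, to a degree that depends on an unmodeled effect modifier of size $\delta$. This biases a fitted adjustment by an amount of order $\delta d/n$. The proof arranges for the bias to look like a change in $\beta$, so that the data cannot reveal it.

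### 3.2 Power under Simple Randomization

One might give up an invariant distribution and ask only for validity. For example, one might test whether the assignments look independent and adjust only if they do. The next result rules out any benefit from such strategies.

Let $\varphi(X)\in\mathbb R^d$ satisfy, for a fixed $B$,
$$E\{\varphi(X)\varphi(X)^T\}=I_d,\qquad\sup_x|\varphi(x)|^2\le Bd.\tag{3}$$
Let $\mathcal N(\delta)$ contain the laws with covariate law $P_X$ in which each $\mu_a$ is within $\delta$ of the linear span of $\varphi$, and $y_a-\mu_a(X)$ is normal, independent of $X$, with variance at most one. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2 (No gain in power).** *Suppose Assumption 2 and (3) hold and $\delta^2d/\sqrt n\to\infty$. Fix $\epsilon,\tau,h>0$. Consider a test of $\theta=0$ that has asymptotic level $\alpha$ uniformly over $\mathcal N(\delta)$ and $\mathcal D(1+\epsilon)$. Let the trial use simple randomization, with*
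$$y_a=\frac{\tau\beta^T\varphi(X)}{\sqrt d}+\frac{ah}{2\sqrt n}+N(0,1).$$
*Then the power of the test, averaged over $\beta\sim N(0,I_d)$, is at most*
$$\Phi\Big(\frac{h}{2\sqrt{1+\tau^2}}-z_\alpha\Big)+o(1).$$

The bound is the limiting power of the one-sided unadjusted $t$-test. An analyst who is told that randomization was simple can reach $\Phi(h/2-z_\alpha)$ by cross-fitting. If the covariates explain 90% of the variance, this information is worth a factor of ten in asymptotic relative efficiency.

### 3.3 The Exact Threshold for a Covariate with Many Levels

The schemes behind Theorems 1 and 2 are constructed for the proofs. The barrier also appears among standard schemes. Suppose $X$ determines a site, with $d$ equally likely sites, and let $\mathcal F_{\rm site}$ contain all $[0,1]$-valued functions of the site.

**Theorem 3 (Exact threshold).** *Suppose Assumption 2 holds, and let $\mathcal P=\mathcal P(\mathcal F_{\rm site},\delta)$.*

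*(i) If $\delta d/\sqrt n\to0$, then the AIPW procedure that uses the site-by-arm sample means is universally applicable and has guaranteed efficiency gain over $\mathcal P$ and $\mathcal D(\lambda)$, for every fixed $\lambda$.*

*(ii) Otherwise, no procedure has both properties, even over $\mathcal P$ and the smaller class $\mathcal B$.*

The estimator in (i) is the post-stratified estimator; an empty site-by-arm cell may be given the value $1/2$. Thus no bias correction or sample splitting extends the range in which both properties hold. In the scheme used for (ii), one subgroup is block-randomized within sites and the remaining patients are effectively assigned by fair coins. The analyst sees every covariate but is not told which function of them defines the subgroup.

## 4. Tempered AIPW for Guaranteed Efficiency Gain and Universal Applicability

We now show that, below the barrier, both properties are attainable for general working models. Let $\Pi$ be a probability distribution on $[0,1]$-valued functions. It may depend on $X_1,\dots,X_n$ but on no other data. For $0<m\le n$, let $\hat\mu_a$ be the mean of
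$$\hat\Pi_a(df)\propto\exp\Big[-\frac{2m}{n}\sum_{i:A_i=a}\{Y_i-f(X_i)\}^2\Big]\Pi(df).\tag{4}$$
This is exponential weighting (Zhang, 2006), with the data given the total weight of $m$ patients. Its stability is familiar from differential privacy (McSherry and Talwar, 2007). Define
$$e_m(P)=\max_aE\Big[-\frac1m\log\int\exp(-m\|f-\mu_a\|_n^2)\,\Pi(df)\Big].$$

**Theorem 4 (Tempered AIPW).** *For responses in $[0,1]$ and every $D\in\mathcal D(\lambda)$,*
$$\sqrt n\,E|\hat\theta(\hat\mu)-\hat\theta(\mu)|\le2\{\lambda(e^{2\lambda m^2/n}-1)\}^{1/2}+2\{2\lambda e_m(P)\}^{1/2}.$$
*If $m=o(\sqrt n)$ and $\sup_{P\in\mathcal P}e_m(P)\to0$, then $\{\hat\theta(\hat\mu),\hat V(\hat\mu)\}$ is universally applicable over $\mathcal P$ and $\mathcal D(\lambda)$ with $V_n=V_{\rm eff}$, and it has guaranteed efficiency gain.*

Suppose $\mathcal F$ has VC-subgraph dimension $O(d)$ with $d=o(\sqrt n)$. Put $m=(d\sqrt n)^{1/2}$ and $t=d/m\to0$. Then $\mathcal F$ has a $t$-net in $\|\cdot\|_n$ of logarithmic size at most $Cd\log(e/t)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). With $\Pi$ uniform on this net, every $P\in\mathcal P(\mathcal F,\delta)$ satisfies
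$$e_m(P)\le2\delta^2+2t^2+Ct\log(e/t)\to0.\tag{5}$$

**Example 1.** Let $\mathcal F=\{{\rm expit}(b^T\varphi):b\in\mathbb R^d\}$, with $\varphi$ as in (3). Its VC-subgraph dimension is at most $d+2$. For fixed $\tau>0$, the functions $f_\beta={\rm expit}(\tau\beta^T\varphi/\sqrt d)$ satisfy Assumption 3; the empirical bound follows from fact (F2) in Appendix A. Here $\bar f=1/2$, so $V_0=1$ is the unadjusted variance. For covariates coded $\pm1$, the limit of $V_{\rm eff}(P_\beta)$ is arbitrarily small when $\tau$ is large.

**Corollary 1.** *In Example 1, suppose Assumption 2 holds and fix $\lambda\ge2$. If $d=o(\sqrt n)$, some procedure has both properties in Definition 1 over $\mathcal P(\mathcal F,\delta)$ and $\mathcal D(\lambda)$. If $\delta d/\sqrt n\to\infty$, none does.*

## 5. Conclusion and Recommendation

In the settings studied here, the randomization scheme can be ignored at no first-order cost when a nearly correct working model has $o(\sqrt n)$ parameters. Beyond that size, a vanishing amount of misspecification can make ignorance of the scheme cost the whole benefit of adjustment. Trials that plan a high-dimensional adjustment should therefore document the randomization rule and use its structure in the analysis. Joint calibration does so through the known strata, which is why our results do not conflict with Bannick et al. (2023) or Gu et al. (2025).

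Our lower bounds concern uniform validity, and their least favorable schemes depend on the response distribution. They do not assert that any particular trial is biased. We have treated only two equally allocated arms, and we do not claim that minimization satisfies Assumption 1. Outside the site model, the range in which $d\ne o(\sqrt n)$ but $\delta d=O(\sqrt n)$ remains open.

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bannick, M. S., Shao, J., Liu, J., Du, Y., Yi, Y. and Ye, T. (2023). A general form of covariate adjustment in randomized clinical trials. arXiv:2306.10213.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

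Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Gu, Y., Liu, L. and Ma, W. (2025). Assumption-lean covariate adjustment under covariate adaptive randomization when $p=o(n)$. arXiv:2512.20046.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* 119.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Lu, X., Shi, L., Liu, H. and Ding, P. (2025). Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments. arXiv preprint.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *Proc. FOCS*.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math.* 34.

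Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). A decorrelation method for general regression adjustment in randomized experiments. arXiv:2311.10076.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Ye, T., Shao, J., Yi, Y. and Zhao, Q. (2023). Toward better practice of covariate adjustment in analyzing randomized clinical trials. *J. Amer. Statist. Assoc.* 118.

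Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.

Zhao, Z. and Hu, F. (2026). Discretization in covariate-adaptive randomization: gains and losses. arXiv:2609.11012.

## Appendix A. Helper Lemmas

Throughout, $C$ is a constant free of $n$, $E_X$ is integration over $P_X$, and $\mathbb G(g)=n^{-1/2}\sum_iA_ig_i$. If $g$ depends only on covariates and potential responses, Assumption 1 gives $E\,\mathbb G(g)^2\le\lambda E\|g\|_n^2$. By (1),
$$\sqrt n\{\hat\theta(f)-\hat\theta(\mu)\}=-\sum_a\mathbb G(f_a-\mu_a).\tag{6}$$

We use the following known facts.

- **(F1)** If $\xi$ is a standard normal vector and $F$ is real and $L$-Lipschitz, then $Ee^{t\{F(\xi)-EF(\xi)\}}\le e^{t^2L^2/2}$ for all $t$. In particular ${\rm Var}\,F(\xi)\le L^2$.
- **(F2)** Let $M_i$ be independent positive semidefinite $d\times d$ matrices with $\|M_i\|\le R$ and $\|\sum_iEM_i\|\le1$. Then ${\rm pr}(\|\sum_iM_i\|\ge K)\le d(e/K)^{K/R}$ for $K\ge e$ (Tropp, 2012). If $d\le n$ and $R=O(1/\log n)$, this tends to zero for a large fixed $K$.
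- **(F3)** If $A$ is uniform on $\{\pm1\}^n$ and $\|M\|$ is below a universal constant, then $E\exp(A^TMA)\le\exp({\rm tr}\,M+C\|M\|_F^2)$ (Rudelson and Vershynin, 2013, proof of Theorem 1.1).
- **(F4)** Suppose $\log(dQ_1/dQ_0)\to N(-\sigma^2/2,\sigma^2)$ in law under $Q_0$. A test whose limiting rejection probability is at most $\alpha$ under one of the two laws has limiting rejection probability at most $\Phi(\sigma-z_\alpha)$ under the other (van der Vaart, 1998, Chapters 6 and 15).

**Lemma A.1 (Hidden functions).** *Let $\zeta$ be a symmetric random variable. There is a random finite-valued function $S$, independent of the covariates, with $E_XS=0$ and the following property. On a covariate event of probability at least $1-1/n$, the values $S(X_i)$ are, given the covariates, independent copies of $\zeta$.*

*Proof.* Divide the covariate space into $n^3$ pairs of cells, all of equal probability. Let $S$ equal $\zeta_j$ and $-\zeta_j$ on the two cells of pair $j$, with independent copies $\zeta_j$. Two patients share a pair with probability at most $1/n$. ∎

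**Lemma A.2 (Quadratic schemes).** *If $J$ is symmetric and $\|J\|\le(1-1/\lambda)/2$, the law on $\{\pm1\}^n$ proportional to $\exp(A^TJA/2)$ satisfies the bound in Assumption 1.*

*Proof.* We use the Gaussian linearization of Bauerschmidt and Bodineau (2019). Replacing $J$ by $K=J+\|J\|I$ leaves the law unchanged, and $0\preceq K\preceq(1-1/\lambda)I$. The moment generating function is $Z(c)/Z(0)$, where
$$Z(c)=\int e^{-|\xi|^2/2}\prod_i\cosh\{c_i+(K^{1/2}\xi)_i\}\,d\xi .$$
The function $\log\cosh x-x^2/2$ is concave. The quadratic form $|c+K^{1/2}\xi|^2-\lambda|c|^2-|\xi|^2$ is nonpositive by the Cauchy–Schwarz inequality, and hence concave. Thus $Z(c)e^{-\lambda|c|^2/2}$ is a marginal of a log-concave function, so it is log-concave (Prékopa, 1973). Being even, it is largest at $c=0$. ∎

**Lemma A.3 (Oracle equivalence).** *Let the responses lie in $[0,1]$. Suppose that, along every sequence in $\mathcal P\times\mathcal D(\lambda)$, both $\mathbb G(\hat\mu_a-\mu_a)$ and $\|\hat\mu_a-\mu_a\|_n$ are $o_p(1)$ for each $a$. Then $\{\hat\theta(\hat\mu),\hat V(\hat\mu)\}$ has both properties in Definition 1, with $V_n=V_{\rm eff}$.*

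*Proof.* By (1) and (6) we may replace $\hat\mu$ by $\mu$. Let $g_1,g_{-1}$ be bounded functions of a patient's covariates and potential responses. Since $g_A=(g_1+g_{-1})/2+A(g_1-g_{-1})/2$, the sample average of $g_A$ equals $E(g_1+g_{-1})/2+o_p(1)$. This gives $\hat V(\mu)=V_{\rm eff}+o_p(1)$.

Given covariates and assignments, the terms $2A_i\{Y_i-\mu_{A_i}(X_i)\}$ are independent, bounded and centered. Their average conditional variance is $2\sum_aE\,{\rm Var}(y_a\mid X)+o_p(1)$. The remaining part of (1) is an i.i.d. function of the covariates. Applying the central limit theorem conditionally to the first part and then to the second proves normality. The efficiency gain follows from (2). ∎

## Appendix B. Smooth Working Models: Proof of Theorem 1

Suppose the conclusion fails. Along a subsequence, $V_0\to v$ and ${\rm pr}_\beta\{V_n(P_\beta)\le v_1\}\ge q>0$ for some $0\le v_1<v$. Fix $k>0$ and put
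$$r=(\delta\sqrt n)^{-1/2},\quad s=\delta r,\quad\rho=(1-s^2)^{1/2},\quad\eta=k/\sqrt n=krs,\quad h=kv/2.$$
Then $r^2\log n\le nr^2/d\to0$. Choose $\kappa\to0$ with $\kappa^2/(r^2\log n)\to\infty$.

### B.1 A Family of Sequential Schemes

Let $n^*$ be the largest $j\le n$ such that $\sum_{i\le j}(f_\beta-f_b)^2(X_i)\le B^2n|\beta-b|^2/d$ for all $\beta,b$. Then ${\rm pr}(n^*=n)\to1$, and whether $i\le n^*$ is determined by $X_1,\dots,X_i$. Define
$$\|u\|_*=\max\Big[\sup_x|u(x)|,\ \sqrt d\,\|u\|,\ \sup\Big\{\frac dn\sum_{i\le n^*}u(X_i)^2\Big\}^{1/2}\Big],$$
where the last supremum is over all covariate sequences. In this appendix, Lipschitz constants of function-valued maps refer to $\|\cdot\|_*$. Thus $\beta\mapsto g_\beta$ is $B$-Lipschitz. The norm is convex and monotone in $|u|$, so Lipschitz bounds are preserved by averaging and by pointwise Lipschitz transformations.

Let $\xi$ be standard normal. Suppose $u(\xi,x)$ has mean zero for every $x$, is bounded by $6\kappa$, and is $Cr$-Lipschitz in $\xi$. The *coin scheme* for $u$ draws $\xi$ and then assigns independently, with mean $u(\xi,X_i)$ for $i\le n^*$ and mean zero afterwards. By Hoeffding's lemma and (F1), conditionally on the covariates,
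$$Ee^{c^TA}\le e^{|c|^2/2}\,E\exp\Big\{\sum_{i\le n^*}c_iu(\xi,X_i)\Big\}\le\exp\{(1+C^2nr^2/d)|c|^2/2\}.$$
Its conditional allocation probabilities are within $3\kappa$ of $1/2$. It therefore belongs to $\mathcal S(\epsilon)$ for large $n$.

### B.2 Two Random Scenarios

Let $(\beta,b)$ be standard normal vectors with correlation $\rho$. Write $b=\rho\beta+s\xi$ and $\beta=\rho b+s\xi'$, where $\xi$ is independent of $\beta$ and $\xi'$ is independent of $b$. Put $g=g_\beta$, $\bar g=E_\beta g_\beta$ and $\psi(\beta)=g_\beta-\bar g$.

As in Stein's method of exchangeable pairs, we solve a Poisson equation. Let $TF(\beta)=E_\xi F(\rho\beta+s\xi)$ and $G=\sum_{j\ge0}T^{2j}\psi$. The $j$th term is centered and $B\rho^{2j}$-Lipschitz. Hence the series converges, $G$ is $B/s^2$-Lipschitz, and $G-T^2G=\psi$. Set
$$w_1^\circ=\eta\{G(\beta)-TG(b)\},\qquad w_0^\circ=w_1^\circ-\eta\psi(\beta)=\eta\{T^2G(\beta)-TG(b)\}.$$
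Given $b$, the function $w_1^\circ$ is centered and $kBr$-Lipschitz in $\xi'$. Given $\beta$, the function $w_0^\circ$ is centered and $kBr$-Lipschitz in $\xi$.

Obtain $w_1$ and $w_0$ by truncating to $[-\kappa,\kappa]$ and recentering, given $b$ and given $\beta$ respectively. They keep their Lipschitz constants and are bounded by $2\kappa$. By (F1), uniformly in $x$,
$$E|w_j-w_j^\circ|\le2E\{|w_j^\circ|\,I(|w_j^\circ|>\kappa)\}\le Cre^{-\kappa^2/(Cr^2)}=o(1/n).\tag{7}$$

*Scenario 0.* Draw $\beta$, and use $P_\beta$ with the coin scheme for $w_0$. Here $\theta=0$.

*Scenario 1.* Define
$$g^a=g+a\eta g(1-g),\qquad m_a=E\{(1+aw_1)g^a\mid b\},$$
$$z_a=8(g^a-m_a)/\delta,\qquad u_a^\circ=(1+aw_1)z_a.$$
For large $n$, $g^a$ lies in $[\delta/8,1-\delta/8]$, and so does its weighted average $m_a$. Given $b$, the function $z_a$ is $Cr$-Lipschitz in $\xi'$, and $E(u_a^\circ\mid b)=0$. It follows that $E(z_a\mid b)=-a\,{\rm Cov}(w_1,z_a\mid b)=O(r^2)$.

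Let $u_a$ be $u_a^\circ$ truncated to $[-\kappa,\kappa]$ and recentered given $b$. Since $|u_a^\circ|\le2|z_a|$, the bound (7) also holds for $u_a-u_a^\circ$. On $|w|\le1/2$, the truncation of $(1+w)z$ is 2-Lipschitz in each argument, because $|z|\le2\kappa$ wherever the truncation is inactive. Hence $u_a$ is $Cr$-Lipschitz in $\xi'$.

Draw $b$ and two independent functions $S_1,S_{-1}$ from Lemma A.1 with $\zeta=\pm1$. Use binary responses with
$$\mu_a=m_a+\delta S_a/8,$$
and the coin scheme for $w_1+S_1u_1-S_{-1}u_{-1}$. The vector $\xi'$, and with it $\beta$, is internal to the scheme and does not affect the response law.

This law belongs to $\mathcal P(\mathcal F,\delta)$. Indeed, $E(\|g^a-m_a\|^2\mid b)=O(s^2)$ and $s,\eta=o(\delta)$, so some $f_\beta$ is within $\delta/4+o(\delta)$ of $m_a$.

### B.3 The Treatment Effect in Scenario 1

Since $E_XS_a=0$ and $E(w_1\mid b)=0$,
$$\theta=2E[E_X\{\eta g(1-g)+w_1\psi\}\mid b].$$
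By (7) we may replace $w_1$ by $\eta\psi+w_0^\circ$, with an $L_1$ error of $o(1/n)$. Conditioning on $\beta$ and using (F1) gives $E\{E_X(w_0^\circ\psi)\}^2\le Cr^2/d=o(1/n)$. Also,
$$E_X\{g(1-g)+\psi^2\}=E_X\{\bar g(1-\bar g)\}+E_X\{\psi(1-2\bar g)\}\to v/4\tag{8}$$
in $L_2$, because the last term is centered with variance at most $B^2/d$. Therefore $\sqrt n\theta\to h$ in probability.

### B.4 Comparing the Observed Data

Define laws $Q_0$ and $Q_1$ as follows. Draw $(\beta,b)$, and then draw $n$ independent patients with $X\sim P_X$ and

- under $Q_0$: $E(A\mid X)=w_0$ and $E(Y\mid X,A)=g$;
- under $Q_1$: $E(A\mid X)=w_0+\eta\psi$ and $E(Y\mid X,A=a)=g^a$.

Averaged over its random draws, Scenario 0 agrees with $Q_0$ when $n^*=n$.

For Scenario 1, condition on $(\beta,b)$ and on covariates for which $n^*=n$ and the event of Lemma A.1 holds. After averaging over $S_1$ and $S_{-1}$, the patients are independent, with ${\rm pr}(A=a\mid X)=(1+aw_1)/2$ and
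$$2\,{\rm pr}(A=a,Y=1\mid X)=(1+aw_1)m_a+\frac\delta8u_a=(1+aw_1)g^a+\frac\delta8(u_a-u_a^\circ).$$
By (7), the expected total variation distance from $Q_1$ is $o(1/n)$ per patient. Thus averaged Scenario $j$ is within $o(1)$ of $Q_j$, for $j=0,1$.

The likelihood ratio is
$$\frac{dQ_1}{dQ_0}=\prod_i\Big\{1+\frac{\eta A_i\psi(X_i)}{1+A_iw_0(X_i)}\Big\}\big[1+\eta A_i\{Y_i-g(X_i)\}\big]=\prod_i(1+\eta\ell_i).$$
Under $Q_0$ and given $(\beta,b)$, the $\ell_i$ are i.i.d. and centered, and $\ell_i=A_i\{Y_i-\bar g(X_i)\}+O(\kappa+\eta)$. By (8), their variance tends to $v/4$ in probability. So (F4) applies with $\sigma=k\sqrt v/2=h/\sqrt v$.

Choose $v_1<v_2<v_3<v$, and let $R=\{\hat V\le v_2,\ \sqrt n\hat\theta\le1\}$. Universal applicability in Scenario 0 gives $\liminf Q_0(R)\ge q/2$.

In Scenario 1, $R$ has vanishing probability when $V_n(P)>v_3$. When $V_n(P)\le v_3$, $\sqrt n\theta\ge h-1$ and $h>3$, its probability is at most $\Phi\{(3-h)/\sqrt{v_3}\}+o(1)$. By (F4),
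$$q/2\le\Phi\{(3-h)/\sqrt{v_3}+h/\sqrt v\}.$$
The right side tends to zero as $k\to\infty$, a contradiction. ∎

## Appendix C. Power under Simple Randomization: Proof of Theorem 2

Let $H_{ij}=\varphi(X_i)^T\varphi(X_j)/n$, and let $H_0$ be $H$ with its diagonal set to zero. Put
$$\Sigma=I+\frac{\tau^2n}{d}H,\qquad\eta=\frac h{2\sqrt n},\qquad\gamma=\frac{\eta}{1+\tau^2},\qquad t=\frac{2\gamma\tau^2n}{\delta d}.$$
The assumptions give $t\to0$ and $t^4d^2/n\to0$. Under the averaged alternative $Q_1$, the vector $A$ is uniform and $Y\mid(X,A)\sim N(\eta A,\Sigma)$.

*A null scenario.* Draw $\beta$, and draw $S$ from Lemma A.1 with standard normal $\zeta$. Let
$$y_a=\frac{\tau\beta^T\varphi(X)}{\sqrt d}+a\Big[\gamma\tau^2\Big\{1-\frac{|\varphi(X)|^2}{d}\Big\}+\frac\delta2S(X)\Big]+N(0,1-\delta^2/4).$$
Then $\theta=0$. The law lies in $\mathcal N(\delta)$ with probability tending to one, because $\gamma=o(\delta)$ and $\|S\|\to1$ in probability.

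Write $S$ also for the vector $\{S(X_i)\}$, and let $m(A)_i=-tA_i(H_0A)_i$. Assign with probabilities proportional to
$$\exp\{S^Tm(A)-|m(A)|^2/2\}=\exp(A^TJA/2),\tag{9}$$
where $J=-t\{{\rm diag}(S)H_0+H_0\,{\rm diag}(S)\}-t^2H_0^2$. If $J$ violates the condition of Lemma A.2 for $\lambda=1+\epsilon$, use simple randomization instead. This scheme belongs to $\mathcal D(1+\epsilon)$.

The exception has vanishing probability. With probability tending to one, $\max_iS_i^2\le4\log n$. Fact (F2), applied after this truncation, bounds $\|H\|$ and $\|n^{-1}\sum_iS_i^2\varphi(X_i)\varphi(X_i)^T\|$ by a fixed $K$. Then $\|{\rm diag}(S)H\|\le K$ and $\|{\rm diag}(S)(H-H_0)\|\to0$, so $\|J\|=O_p(t)$.

*A reference law.* Fix covariates with $\|H\|\le K$. Under the reference law, $A$ is uniform and $S\mid A\sim N\{m(A),I\}$. Its conditional law of $A$ given $S$ is exactly (9). We show that its marginal law of $S$ is close to $N(0,I)$.

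Let $\omega$ be a uniform sign vector independent of $A$, and let $W={\rm diag}(\omega)$. The $\chi^2$ divergence between the two marginal laws satisfies
$$1+\chi^2=E\exp\{m(A)^Tm(WA)\}=E\exp(t^2A^TH_0WH_0WA).$$
Applying (F3) to $A$ bounds this by $E\exp(\omega^TM\omega)$, where
$$M=t^2H_0\circ H_0+Ct^4H_0^2\circ H_0^2$$
and $\circ$ is the entrywise product. The matrices $H_0$ and $H_0^2$ have entries of size $O(d/n)$ and squared Frobenius norms $O(d)$. Hence ${\rm tr}\,M=O(t^4d^2/n)$ and $\|M\|_F^2=O(t^4d^3/n^2)$. Both vanish, so a second use of (F3) gives $\chi^2\to0$.

The averaged null scenario is therefore within $o(1)$ in total variation of the law $Q_0$ in which $(A,S)$ follows the reference law.

*Conclusion.* Under $Q_0$, the vector $A$ is uniform and $(A_iS_i)_i\mid(X,A)\sim N(-tH_0A,I)$. So $Y\mid(X,A)$ is normal with covariance $\Sigma$ and mean
$$\gamma\tau^2A-\gamma\tau^2(n/d)HA=\eta A-\gamma\Sigma A.$$
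The squared Mahalanobis distance from the mean under $Q_1$ is
$$\gamma^2A^T\Sigma A=\gamma^2n\Big\{1+\frac{\tau^2}{nd}\Big|\sum_iA_i\varphi(X_i)\Big|^2\Big\}.$$
The variable $|\sum_iA_i\varphi(X_i)|^2/(nd)$ has mean one and variance at most $B^2/n+2/d$. The distance therefore tends in probability to $h^2/\{4(1+\tau^2)\}$. The test has asymptotic level $\alpha$ under $Q_0$, and (F4) completes the proof. ∎

## Appendix D. The Exact Threshold: Proof of Theorem 3

Let $N_c$ be the size of site $c$, and let $\bar A_c$ be its mean assignment. With probability tending to one, every $N_c\ge n/(2d)$ and every $|\bar A_c|\le1/2$. This follows from Chernoff bounds, Assumption 1 and $n/d\ge\log^2n$. Also, $E\sum_cN_c\bar A_c^2\le\lambda d$.

### D.1 Proof of Part (i)

Let $f_a=E(\mu_a\mid\text{site})$. Then $\|\mu_a-f_a\|\le\delta$, so $\mathbb G(\mu_a-f_a)$ and $\|\mu_a-f_a\|_n$ are $o_p(1)$. Put
$$R_c=\sum_{i\in c}(1+aA_i)(\mu_a-f_a)(X_i),\qquad U_c=\sum_{i\in c}(1+aA_i)\{y_{a,i}-\mu_a(X_i)\}.$$
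On site $c$ we have $\hat\mu_a-f_a=(R_c+U_c)/\{N_c(1+a\bar A_c)\}$. Moreover $E\sum_cR_c^2/N_c\le(1+\lambda)d\delta^2$ and $E\sum_cU_c^2/N_c\le d$. Hence $\|\hat\mu_a-f_a\|_n^2=O_p(d/n)$, and
$$\mathbb G(\hat\mu_a-f_a)=n^{-1/2}\sum_c\frac{\bar A_c(R_c+U_c)}{1+a\bar A_c}=O_p(\delta d/\sqrt n)+O_p(\sqrt{d/n}).$$
Here we used the Cauchy–Schwarz inequality for the $R_c$ terms, and the variance given covariates and assignments for the $U_c$ terms. Lemma A.3 applies. ∎

### D.2 Proof of Part (ii)

Pass to a subsequence on which $\delta d/\sqrt n\ge h>0$, and put $\omega=h\sqrt n/d\le\delta$. Suppose a procedure has both properties.

Draw site means $p_c$ independently from a fixed smooth density $q$ with support $[1/4,3/4]$ and $\int q'^2/q<\infty$. Draw $S$ from Lemma A.1 with $\zeta=\pm1$. Let $D_S\in\mathcal B$ stratify the patients with $S=-1$ by site, and those with $S=1$ by the cells of Lemma A.1. On the event in that lemma, the latter patients are alone in their strata and receive fair coins. We compare
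$$\text{Scenario 0: }\mu_a=p_c,\qquad\text{Scenario 1: }\mu_a=p_c+a\omega S.$$
Both use $D_S$, both belong to $\mathcal P$, and both have $\theta=0$. Let $T=2n^{-1/2}\sum_c\sum_{i\in c}(A_i-\bar A_c)Y_i$.

**Step 1: $\sqrt n\hat\theta=T+o_p(1)$ uniformly in Scenario 0.** Fix any sequence of $(p,S)$, and let $\Delta=2n^{-1/2}\sum_c\sum_{i\in c}A_i(Y_i-p_c)$. Then $E(T-\Delta)^2\le2d/n$. Along a further subsequence, $V_{\rm eff}\to v$ and $(\sqrt n\hat\theta,\Delta)$ converges in law to some $(U,\Delta_\infty)$ with $\Delta_\infty\sim N(0,v)$.

Under the scheme stratified by site, (2) gives $V_{\bar Y}\to v$. Guaranteed efficiency gain therefore implies $EU^2\le v$.

For fixed $b$, the law with $\mu_a=p_c+2abp_c(1-p_c)/\sqrt n$ belongs to $\mathcal P$. It has $\sqrt n\theta\to bv$ and likelihood ratio $\exp\{b\Delta-b^2v/2+o_p(1)\}$. Universal applicability and Le Cam's third lemma give $E(Ue^{b\Delta_\infty-b^2v/2})=bv$. Differentiating at zero yields $E(U\Delta_\infty)=v$. Thus $E(U-\Delta_\infty)^2\le0$, which proves the claim.

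**Step 2: averaged Scenario 1 is contiguous to averaged Scenario 0.** Condition on covariates satisfying the event of Lemma A.1 and $N_c\ge n/(2d)$ for all $c$. The sites are then independent, and $A$ has the same law in both scenarios. It suffices to show that a site of size $N$ has $\chi^2$ divergence at most $C\omega^2/N$. The full likelihood ratio then has second moment at most $\exp(2C\omega^2d^2/n)=\exp(2Ch^2)$.

Within the site, put $u_i=A_iS_i$ and $m=\#\{i:u_i\ne A_i\}$. Let $W$ equal $1$, $1/2$ or $0$ according as $|\sum_i(A_i-u_i)|$ equals $0$, equals $2$, or is larger. Relative to the uniform law, $(A,u)$ has density $Wb(m)$, where
$$b(m)=2^m\Big/\binom m{\lfloor m/2\rfloor}=(\pi m/2)^{1/2}+O(1).$$
Let $\bar W(A)$ be the uniform average of $W$ over $u$. The marginal density of $A$ is at most $C\sqrt N\bar W(A)$.

Given $A$, let $\nu$ be the law of $u$, and let $\nu^\circ$ be the law proportional to $W$, with expectation $E^\circ$. Then $\nu^\circ$ is exchangeable and $\nu=(1+e)\nu^\circ$, where $1+e=b(m)/E^\circ b(m)$.

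*A bound on $e$.* Suppose $|\sum_iA_i|\le N/2$. Conditioning on $\sum_iu_i$ and using the moments of sampling without replacement gives $E^\circ m\ge N/3$ and ${\rm Var}^\circ m\le N$ for large $N$. So ${\rm Var}^\circ\sqrt m\le3$ and $E^\circ\sqrt m\ge\sqrt N/3$, whence $E^\circ e^2\le C/N$. The remaining $A$ have uniform probability at most $2\exp(-N/8)$, and $e^2\le CN$ always. Thus
$$\text{the uniform average over }A\text{ of }E^\circ e^2\text{ is at most }C/N.\tag{10}$$

*A Fourier bound.* For a signed measure $\sigma$, let $\hat\sigma(J)=\int\prod_{i\in J}u_i\,d\sigma$ and $\Lambda(\sigma)=\sum_J2^{-|J|}\hat\sigma(J)^2$. By Parseval's identity, $\Lambda(\sigma)$ is the expected squared $L_2$ norm of the marginal density of $\sigma$ on a uniformly random coordinate set $I$.

The marginal density of $\nu^\circ$ on $I$ is at most $C(N-|I|+1)^{-1/2}/\bar W(A)$, by the bound on the largest binomial probability. Since $E(N-|I|+1)^{-1}\le2/(N+1)$, Jensen's inequality gives, for any function $g$,
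$$\Lambda(g\nu^\circ)\le\frac{C\,E^\circ g^2}{\sqrt N\,\bar W(A)}.\tag{11}$$

*The response laws.* Let $P_p$ be the mass function of $N$ independent Bernoulli$(p)$ responses. Let $\chi_J=\prod_{i\in J}(Y_i-p)/\{p(1-p)\}$. These functions are orthogonal under $P_p$, with $E\chi_J^2\le6^{|J|}$. Given $A$, the response mass functions in the two scenarios differ by
$$\int q(p)P_p\sum_{J\ne\emptyset}\omega^{|J|}\hat\nu(J)\chi_J\,dp.\tag{12}$$
Split $\nu=e\nu^\circ+\nu^\circ$. For $12\omega^2\le1$, the part of the sum due to $e\nu^\circ$ has squared $L_2(qP_p)$ norm at most $12\omega^2\Lambda(e\nu^\circ)$.

For the other part, write $\hat\nu^\circ(J)=c_{|J|}$ and note that $P_p\sum_{|J|=k}\chi_J=\partial_p^kP_p/k!$. After one integration by parts in (12), its sum is replaced by
$$-\frac{q'(p)}{q(p)}\sum_{k=1}^N\frac{\omega^kc_k}{k}\sum_{|J|=k-1}\chi_J.$$
Because $\binom N{k-1}/k^2\le\binom Nk/N$, this has squared $L_2(qP_p)$ norm at most $C\omega^2\Lambda(\nu^\circ)/N$.

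By Jensen's inequality and (11), the $\chi^2$ divergence given $A$ is at most
$$\frac{C\omega^2(1/N+E^\circ e^2)}{\sqrt N\,\bar W(A)}.$$
Integrating against the marginal density of $A$ and using (10) gives $C\omega^2/N$, as required.

**Step 3: a contradiction.** In Scenario 1,
$$T=\frac2{\sqrt n}\sum_c\sum_{i\in c}(A_i-\bar A_c)\{Y_i-\mu_{A_i}(X_i)\}+\frac{2\omega}{\sqrt n}\Big(\sum_iS_i-\sum_c\frac{D_{c,1}^2-D_{c,-1}^2}{N_c}\Big),$$
where $D_{c,j}$ is the sum of the assignments in site $c$ with $S_i=j$.

The first term has mean zero and variance at most one. For the second, condition on the covariate event of Step 2. Then $\sum_iS_i=O_p(\sqrt n)$ and $D_{c,-1}^2\le1$. The variables $D_{c,1}^2/N_c$ are independent, with mean $1/2$ and variance at most $3$. The second term therefore tends to $-h$ in probability.

By Steps 1 and 2, every weak limit of $\sqrt n\hat\theta$ in averaged Scenario 1 has mean $-h$. But $\theta=0$, so universal applicability makes every such limit symmetric about zero. This is a contradiction. ∎

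## Appendix E. Tempered AIPW: Proofs of Theorem 4 and Corollary 1

### E.1 Proof of Theorem 4

Fix an arm $a$, and let $\ell_{f,i}=\{y_{a,i}-f(X_i)\}^2$. Define $\Pi^*(df)\propto\exp(-m\sum_i\ell_{f,i}/n)\,\Pi(df)$, and let $\mu^*$ be its mean. Neither depends on $A$.

*Stability.* By (4), $\hat\Pi_a\propto e^{Z_f}\Pi^*$, where $Z_f=-a(m/\sqrt n)\,\mathbb G(\ell_f-\Pi^*\ell)$. Since $\Pi^*Z=0$, Jensen's inequality gives $\Pi^*e^Z\ge1$. Moreover,
$$\hat\mu_a-\mu^*=\Pi^*\{(f-\mu^*)(e^{Z_f}-1)\}/\Pi^*e^Z.$$
Condition on all covariates and potential responses. Assumption 1 gives $E(e^{Z_f}-1)^2\le Ee^{2Z_f}-1\le\gamma^2$, where $\gamma^2=e^{2\lambda m^2/n}-1$. By the Cauchy–Schwarz inequality,
$$E|\mathbb G(\hat\mu_a-\mu^*)|\le\sqrt\lambda\,\gamma,\qquad E\|\hat\mu_a-\mu^*\|_n\le\gamma.$$

*Accuracy.* Let $R_f=\|f-\mu_a\|_n^2$ and $N_f=(2/n)\sum_i\{y_{a,i}-\mu_a(X_i)\}(f-\mu_a)(X_i)$. Then $d\Pi^*/d\Pi=e^{-m(R-N)}/K$, where $K=\Pi e^{-m(R-N)}$. Jensen's inequality under $\Pi^*$ gives
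$$m\{1-m/(2n)\}\,\Pi^*R\le\log\Pi e^{mN-m^2R/(2n)}-\log K.$$
By Hoeffding's lemma, the first term on the right has nonpositive expectation given the covariates.

Let $Q\propto e^{-mR}\Pi$. Jensen's inequality also gives $-\log K\le-\log\Pi e^{-mR}-mQN$, and $E(QN)=0$. Therefore
$$E\|\mu^*-\mu_a\|_n^2\le E\,\Pi^*R\le2e_m(P),$$
and $E|\mathbb G(\mu^*-\mu_a)|\le\{2\lambda e_m(P)\}^{1/2}$.

Summing over the arms in (6) proves the inequality. Lemma A.3 gives the remaining claims. ∎

### E.2 Proof of Corollary 1

The first claim follows from Theorem 4 and (5).

For the second, $\mathcal S(1)\subset\mathcal D(2)$, so Theorem 1 gives $V_n(P_\beta)\ge1-o_p(1)$ for any universally applicable procedure. By (3), $E_\beta\|f_\beta-1/2\|^2$ is bounded away from zero. By (F1), both $\|f_\beta-1/2\|$ and $E_Xf_\beta$ concentrate, the latter at $1/2$. Hence ${\rm Var}\{g_\beta(X)\}\ge c$ for a fixed $c>0$, with probability tending to one.

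Use the stratified block scheme with the two strata $Z=I\{g_\beta(X)>E_Xg_\beta\}$. Then
$${\rm Var}\{E(g_\beta\mid Z)\}\ge(E_X|g_\beta-E_Xg_\beta|)^2\ge c^2.$$
By (2), $V_{\bar Y}\le1-4c^2+o(1)$ under this scheme, so guaranteed efficiency gain fails. ∎
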